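# Estimating each resolvable eigenvalue of a covariance operator at the rate of its own cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Giulini's bounds on the eigenvalues of a covariance operator in a Hilbert space can be improved. The $n$ observations have kurtosis at most $\kappa$, and an adversary may replace a fraction $\eta$ of them. Put $D=\sum_j\min\{1,\lambda_j^2/\lambda_i^2\}$, and let $m$ be the number of eigenvalues within a factor $2$ of $\lambda_i$. Suppose that $D\log(n/\kappa)$ and $t=\log(\epsilon^{-1})+\eta n$ are at most a small multiple of $n/\kappa$. We then estimate $\lambda_i$, at confidence $1-\epsilon$, with relative error of order $\sqrt{\kappa(m+t)/n}$. The trace plays no role. We prove a lower bound of this order near every spectrum, and we show that a constant relative error is unavoidable once $D$ exceeds a large multiple of $n/\kappa$. Under the same conditions, the construction estimates entries of a particular smooth spectral cut-off, or of a projector with a relative eigengap, at the one-dimensional rate.

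## 1 Introduction

Principal Component Analysis (PCA) describes a random vector through the spectral decomposition of its covariance operator $\Sigma$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ indicate how much variance each component carries, and hence where to cut the spectrum. Giulini [5] estimates them in a separable Hilbert space, assuming only that the one-dimensional marginals have kurtosis at most $\kappa$. The relative error on $\lambda_i$ is that of a scalar variance estimate, plus a term $\sqrt{\kappa\operatorname{Tr}(\Sigma)/(n\lambda_i)}$. We ask how much of this term is necessary.

Later robust estimators keep a term of this kind. Abdalla, Zhivotovskiy [1] and Oliveira, Rico [17] obtain the optimal operator norm rate under contamination, which involves $\operatorname{Tr}(\Sigma)/\lambda_1$. Ostrovskii, Rudi [19] give relative bounds at a level $\mu$ in terms of $\sum_j\lambda_j/(\lambda_j+\mu)$.

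More is known when robustness is not required. Jirak, Wahl [7] obtain relative errors of order $n^{-1/2}$ for empirical eigenvalues whose relative rank is at most of order $\sqrt n$. Mestre [16] corrects the bias of empirical eigenvalues in random matrix asymptotics. Bias reduction for smooth functionals of $\Sigma$ has been developed for Gaussian or sub-Gaussian data (e.g. Koltchinskii [8], Koltchinskii, Li [10], Koltchinskii, Löffler, Nickl [11]). Chang, Kuchibhotla [3] obtain normal approximations under fourth moments, with corrections of logarithmic order. These bias reductions start from an estimator that is accurate in operator norm. The fact that the spectrum can be learnt without such an estimator, from the off-diagonal part of the Gram matrix, appears in Koltchinskii, Giné [9] and Kong, Valiant [12].

We show that $\operatorname{Tr}(\Sigma)/\lambda_i$ should be replaced by two quantities. A truncated Hilbert–Schmidt norm decides whether $\lambda_i$ can be estimated at all. Beyond this threshold, up to a logarithmic factor, the error is governed by the number of eigenvalues comparable to $\lambda_i$. This holds for any index $i$, however large $\lambda_1/\lambda_i$ is, with four moments, sub-Gaussian deviations and adversarial contamination. We know of no earlier bound of this form. Our estimators are not computationally efficient, and we do not optimize the constants.

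As in [10], we expand around a pilot estimator and use a fresh subsample for each factor of each term. Two further ingredients are needed. The first is a nested median, which estimates products of arbitrary length with sub-Gaussian deviations and no dimension term. It draws on the median-of-means method (e.g. Lugosi, Mendelson [14]) and on the resilience of Steinhardt, Charikar, Valiant [20]. The second is a pilot that approximates the kernel $\langle x,y\rangle$ instead of $\Sigma$. It uses ideas from randomized range finding (Halko, Martinsson, Tropp [6]) and Mendelson's small-ball method [15]. The lower bounds adapt standard two-point and hidden-spike arguments (e.g. Devroye, Lerasle, Lugosi, Oliveira [4], Onatski, Moreira, Hallin [18]).

Section 2 contains the results on eigenvalues and Section 3 those on cut-offs. The proofs are in Section 4, and the pilot is constructed in Appendix A.

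## 2 Estimate of the eigenvalues

### 2.1 Background

Let $X$ be a square integrable random vector in a real, separable, infinite-dimensional Hilbert space $\mathcal H$. Its mean and its covariance operator $\Sigma$ are unknown. We write $\|u\|_\Sigma^2=\langle\Sigma u,u\rangle$ and assume that, for a known $\kappa\ge3$,
$$\mathbb E\langle u,X-\mathbb EX\rangle^4\le\kappa\|u\|_\Sigma^4,\qquad u\in\mathcal H.\tag{2.1}$$
An adversary sees $n$ independent copies of $X$ and replaces at most $\eta n$ of them, where $0\le\eta\le1$. We fix $0<\epsilon\le1/8$ and put
$$t=\log(\epsilon^{-1})+\eta n .$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

For $\eta=0$, Proposition 2.2 of [5] gives, up to a discretization error,
$$|\widehat\lambda_i-\lambda_i|\le C\lambda_i\sqrt{\frac\kappa n\Bigl(\frac{\operatorname{Tr}(\Sigma)}{\lambda_i}+t\Bigr)}\tag{2.2}$$
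above a threshold of order $\kappa\operatorname{Tr}(\Sigma)/n$. Below the threshold, the error is of the order of the threshold.

For $\mu>0$ we define
$$D(\mu)=\sum_{j\ge1}\min\Bigl\{1,\frac{\lambda_j^2}{\mu^2}\Bigr\},\qquad m(\mu)=\#\{j:\mu/2\le\lambda_j\le2\mu\}.$$
Then $m(\mu)\le4D(\mu)\le4\operatorname{Tr}(\Sigma)/\mu$, and $D(s\mu)\le s^{-2}D(\mu)$ for $0<s\le1$.

### 2.2 Main results

**Proposition 2.1 (Upper bound).** *Assume that $t\le cn/\kappa$. For every $i$ there is an estimator $\widehat\lambda_i$, depending only on the data and on $i,\kappa,\epsilon,\eta$, with the following properties under (2.1).*

1. *If $\lambda_i>0$ and $D(\lambda_i)\le cn/\kappa$, then with probability at least $1-\epsilon$,*
$$|\widehat\lambda_i-\lambda_i|\le C\lambda_i\left[\sqrt{\frac{\kappa\,(m(\lambda_i)+t)}{n}}+\exp\Bigl(-\frac{cn}{\kappa D(\lambda_i)}\Bigr)\right].$$
2. *If $\sigma>0$ satisfies $\lambda_i\le\sigma$ and $D(\sigma)\le cn/\kappa$, then $|\widehat\lambda_i-\lambda_i|\le C\sigma$ with probability at least $1-\epsilon$.*

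The proof is in Section 4.2.

Since $e^{-x}\le x^{-1/2}$, the proposition implies (2.2) for each $i$, up to constants. It can be much stronger. Take $\kappa$ and $t$ bounded.

- For the spectrum $(3,1,\dots,1)$ in dimension $n^{0.9}$, the bound (2.2) on $\lambda_1$ is of order $n^{-0.05}$. Ours is of order $n^{-1/2}$.
- For an eigenvalue $1$ followed by $n^3$ eigenvalues equal to $n^{-3/2}$, the bound (2.2) is void. Ours is again of order $n^{-1/2}$.

We now turn to lower bounds. For a class $\mathcal P$ of laws, let $\mathcal R_i(\mathcal P)$ be the infimum of all $r$ such that some estimator satisfies $|\widehat\lambda-\lambda_i(\mathrm P)|\le r\lambda_i(\mathrm P)$ with probability at least $1-\epsilon$, for every $\mathrm P\in\mathcal P$ and every adversary.

**Proposition 2.2 (Lower bounds).** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be any summable sequence with $\lambda_i>0$, and put $\lambda_0=\lambda_1$. Let $\mathcal N$ be the set of laws satisfying (2.1) whose eigenvalues $\lambda'_j$ obey*
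$$\lambda_i/4\le\lambda_i'\le4\lambda_i,\qquad\lambda_{j+1}/4\le\lambda'_j\le4\lambda_{j-1}\quad(j\ge1).$$
*Then*
$$\mathcal R_i(\mathcal N)\ge c\min\Bigl\{1,\sqrt{\kappa\,(m(\lambda_i)+t)/n}\Bigr\}.$$
*If moreover $D(\lambda_i)\ge1200\,n/\kappa$, then $\mathcal R_i(\mathcal N)\ge c$.*

**Corollary 2.1.** *Let $i,m\ge1$ be integers and let $D\ge i+m$. Let $\mathcal P$ be the class of laws satisfying (2.1) with $\lambda_i>0$, $m(\lambda_i)\le m$ and $D(\lambda_i)\le D$. If $t\le cn/\kappa$ and $D\log(n/\kappa)\le cn/\kappa$, then*
$$c\sqrt{\frac{\kappa(m+t)}n}\le\mathcal R_i(\mathcal P)\le C\sqrt{\frac{\kappa(m+t)}n}.$$

Both statements are proved in Section 4.3.

Thus $\lambda_i$ can be estimated consistently when $\kappa(D(\lambda_i)+t)=o(n)$, and it cannot when $\kappa D(\lambda_i)\ge1200\,n$. We do not determine the exact rate when $n/(\kappa D(\lambda_i))$ lies between a constant and $\log(n/\kappa)$. In that range we do not know whether the exponential term is needed.

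## 3 Robust PCA

In [5], projectors and smooth cut-offs $f(\Sigma)$ are estimated in operator norm, and there the trace cannot be avoided. In the second example above, the leading eigenvector is not consistently estimable, even from Gaussian data (see Vu, Lei [22]). The coordinates of the projection of a given vector can nevertheless be estimated.

**Proposition 3.1.** *Let $\mu>0$ and $u,v\in\mathcal H$ be given. Assume (2.1), $t\le cn/\kappa$ and $D(\mu)\le cn/\kappa$. Let $f$ be one of the following functions:*

1. *the smooth cut-off $f(\lambda)=\lambda^2/(\lambda^2+\mu^2)$;*
2. *the step $f(\lambda)=\mathbb 1\{\lambda>\mu\}$, in which case we assume that $\Sigma$ has no eigenvalue in $(\mu/2,2\mu)$.*

*There is an estimator $\widehat F$ such that, with probability at least $1-\epsilon$,*
$$\bigl|\widehat F-\langle f(\Sigma)v,u\rangle\bigr|\le C\,\frac{\|u\|_\Sigma\|v\|_\Sigma}{\mu}\left[\sqrt{\frac{\kappa t}n}+\exp\Bigl(-\frac{cn}{\kappa(1+D(\mu))}\Bigr)\right].$$

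The proof is in Section 4.4. When $(1+D(\mu))\log(n/\kappa)\le cn/\kappa$, only the one-dimensional term remains. We make no such claim for general Lipschitz cut-offs.

## 4 Proofs

We first recall some standard inequalities. Let $Y_1,\dots,Y_q$ be i.i.d. centered vectors with covariance $\Gamma$, and let $\xi_j$ be independent random signs. For a $1$-Lipschitz function $h$, symmetrization and contraction [13] give
$$\mathbb E\sup_{u\in U}\sum_j\bigl[h(\langle u,Y_j\rangle)-\mathbb Eh(\langle u,Y_j\rangle)\bigr]\le2\,\mathbb E\sup_{u\in U}\Bigl\langle u,\sum_j\xi_jY_j\Bigr\rangle.\tag{4.1}$$
Taking $h=|\cdot|$ and $U$ the unit ball, we get
$$\mathbb E\max_{|s_j|\le1}\Bigl\|\sum_js_jY_j\Bigr\|\le q\|\Gamma\|^{1/2}+2\sqrt{q\operatorname{Tr}(\Gamma)}.\tag{4.2}$$
If an event $\mathcal A$ in a product of $q$ probability spaces has probability at least $1/2$, the Hamming distance to $\mathcal A$ satisfies [21, Proposition 2.1.1]
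$$\mathbb P\bigl(d_H(\cdot,\mathcal A)\ge s\bigr)\le2e^{-s^2/q}.\tag{4.3}$$

Whenever a choice prescribed below does not exist, the estimator returns $0$.

### 4.1 Some technical results

**A median over subsets.** Let $q$ be a multiple of $4$. Given real numbers $F(S)$ indexed by the sets $S\subset\{1,\dots,q\}$ of size $q/2$, put
$$\operatorname{Med}_SF(S)=\min_{|G|=3q/4}\ \max_{S\subset G}F(S).$$
It has the following property.

**(M)** *If $|G_0|\ge3q/4$ and $F(S)$ lies in an interval for all $S\subset G_0$, then $\operatorname{Med}_SF(S)$ lies in that interval.*

For the upper bound, choose $G\subset G_0$. For the lower bound, note that $|G\cap G_0|\ge q/2$ for every $G$.

**A reduction.** Split the sample into $q=4\lceil t\rceil$ equal blocks, discarding leftovers. Within each block, replace every run of $2\lceil\kappa\rceil$ observations by its alternating sum, divided by $\sqrt{2\lceil\kappa\rceil}$. Before contamination, the new vectors are i.i.d. and centered, with covariance $\Sigma$ and kurtosis at most $3+\kappa/(2\lceil\kappa\rceil)\le4$. Each set $S$ of $q/2$ blocks contains a number of them of order $n/\kappa$.

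Suppose that, on such clean data, an estimator leaves a given interval with probability at most $Ce^{-t'}$. Take for $t'$ a large multiple of $t$. With probability at least $1-\epsilon$, the clean estimates from all sets $S$, of which there are at most $2^q$, lie in the interval. The adversary touches at most $q/4$ blocks. By (M), the median of the estimates computed from the observed data also lies in the interval.

In the proofs of Propositions 2.1 and 3.1 we may therefore assume that

- $X$ is centered, $\kappa=4$, and there is no contamination;
- we have seven independent samples of size $N$, with $N$ of order $n/\kappa$;
- a failure probability $Ce^{-t}$ is allowed, where $1\le t\le cN$.

The next lemma is the main tool. The dimension parameter $W$ appears only in its exponential term.

**Lemma 4.1.** *Let $\mathcal K$ be a real vector space with a positive semidefinite inner product, for which it is separable. For $x\in\mathcal H$, let $Z(x):\mathcal K\to\mathcal K$ and $L(x):\mathcal K\to\mathbb R$ be known linear maps, with means $T=\mathbb EZ(X)$ and $\bar L=\mathbb EL(X)$. Let $\rho=1/400$ and $\beta,W\ge1$. Suppose that for all $a,b\in\mathcal K$,*
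$$\|Ta\|\le\rho\|a\|,\qquad\mathbb E(L(X)a)^2\le\omega^2\|a\|^2,$$
$$\mathbb E\langle b,Z(X)a-Ta\rangle^2\le\beta\|a\|^2\|b\|^2,\qquad\mathbb E\|Z(X)a-Ta\|^2\le\beta W\|a\|^2.$$
*For any $a\in\mathcal K$ and any $t\ge1$, the sum $\sum_{p\ge1}\bar LT^{p-1}a$ can be estimated from $N$ observations with error at most*
$$C_\beta\,\omega\|a\|\bigl(\sqrt{t/N}+e^{-c_\beta N/W}\bigr),$$
*with probability at least $1-e^{-t}$. The estimator uses neither $\omega$ nor the inner product.*

*Proof.* Call $p\ge1$ admissible if $10\beta(pW+64^pt)\le\rho^2N$. We estimate each admissible term and drop the others.

Fix an admissible $p$. Form $p$ disjoint groups of observations, where group $l$ consists of
$$q_l=16^l\lceil t+p+2\rceil$$
blocks of size $\lfloor N/(pq_l)\rfloor$. Put $v_l=2\beta pq_l/N$. Since $pq_p\le5\cdot64^pt$, the blocks are not empty, and
$$v_l\le10\beta\,64^pt/N\le\rho^2,\qquad v_lW/q_l\le\rho^2.$$
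For a set $S$ of blocks, let $Z_S$ and $L_S$ be the averages of $Z$ and $L$ over $S$. Define
$$F_p(a)=\operatorname{Med}_SL_Sa,\qquad F_l(a)=\operatorname{Med}_SF_{l+1}(Z_Sa)\quad(l<p),$$
where the median defining $F_l$ runs over sets of blocks of group $l$.

We claim that for each fixed $a$, with probability at least $1-4e^{-q_l/16}$,
$$|F_l(a)-\bar LT^{p-l}a|\le\Delta_l\,\omega\|a\|,\tag{4.4}$$
where $\Delta_p=8\sqrt{v_p}$ and $\Delta_l=8\rho^{p-l-1}\sqrt{v_l}+25\rho\Delta_{l+1}$. We use downward induction.

Let $l<p$, and let $Y_j$ be the average of $Z(X)a-Ta$ over the $j$-th block of group $l$. The linear form $\psi=\bar LT^{p-l-1}$ has norm at most $\omega\rho^{p-l-1}$. By (4.2) and Markov's inequality, with probability at least $1/2$,
$$\max_S\Bigl\|\sum_{j\in S}Y_j\Bigr\|\le12q_l\rho\|a\|,\qquad\sum_j|\psi(Y_j)|\le4q_l\sqrt{v_l}\,\|\psi\|\|a\|.$$
By (4.3), with probability at least $1-2e^{-q_l/16}$, the blocks agree with such a configuration on a set $G_0$ of size at least $3q_l/4$. Every $S\subset G_0$ of size $q_l/2$ then satisfies
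$$\|Z_Sa\|\le25\rho\|a\|,\qquad|\psi(Z_Sa)-\psi(Ta)|\le8\sqrt{v_l}\,\|\psi\|\|a\|.$$

The vectors $Z_Sa$ are independent of the later groups. We may therefore apply the induction hypothesis to all of them, with total failure probability at most
$$2^{q_l}\cdot4e^{-q_{l+1}/16}=4(2/e)^{q_l}\le2e^{-q_l/16}.$$
Now (M) gives (4.4). The initial case $l=p$ is the scalar part of the same argument, applied to the block averages of $L(X)a-\bar La$.

Solving the recursion gives
$$\Delta_1\le8p\,25^{p-1}\rho^{p-2}\sqrt{v_p}\le Cp\,2^{-p}\sqrt{\beta t/N}.$$
The failure probability for the term $p$ is at most $e^{-t-p}$. Both bounds can be summed over $p$.

Finally, let $p_0$ be the first non-admissible integer. The dropped terms sum to at most $C\omega\|a\|8^{-p_0}$. Either $20\beta p_0W>\rho^2N$ or $20\beta\,64^{p_0}t>\rho^2N$. Hence $8^{-p_0}\le e^{-c_\beta N/W}+C_\beta\sqrt{t/N}$. ∎

From now on $\delta=10^{-9}$. The following lemma is proved in Appendix A.

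**Lemma 4.2 (Pilot).** *From four samples one can construct a linear map $V:\mathbb R^d\to\mathcal H$ and a matrix $A=\operatorname{diag}(a_1,\dots,a_d)$, with $a_1\ge\dots\ge a_d\ge0$, having the following property. For each $\sigma>0$ with $D(\sigma)\le cN$, with probability at least $1-Ce^{-cN}$, the map $\Phi=\Sigma^{1/2}V$ satisfies*
$$\|\Phi^*\Phi-I\|\le\delta,\qquad\|\Sigma-\Phi A\Phi^*\|\le C\sigma.$$

The map $\Phi$ is unknown, so this lemma does not give an estimator of $\Sigma$.

We condition on the pilot. Suppose that, for a known level $\mu$,
$$\|\Phi^*\Phi-I\|\le\delta,\qquad\|\Sigma-\Phi A\Phi^*\|\le\delta\mu.\tag{4.5}$$
We rescale so that $\mu=1$. The eigenvalues of $\Phi A\Phi^*$ lie between $(1-\delta)a_j$ and $(1+\delta)a_j$, where $a_j=0$ for $j>d$. Weyl's inequality gives
$$|\lambda_j-a_j|\le\delta a_j+\delta.\tag{4.6}$$

An index set used as a subscript will select the corresponding columns. Put
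$$B=\{j:a_j>3\delta\},\qquad R=I-V_BA_BV_B^*,\qquad E=\Sigma^{1/2}R\Sigma^{1/2}=\Sigma-\Phi_BA_B\Phi_B^*.$$
The operator $R$ is known, and $\|E\|\le5\delta$. By (4.6), $\lambda_j\ge\delta$ for $j\in B$, so that $|B|\le CD(1)$.

If an operator $E'$ differs from $\Sigma$ by an operator of rank at most $k$, its $(j+k)$-th singular value is at most $\lambda_j$. Hence
$$\|E'\|_{HS}^2\le s^2\bigl(k+D(s)\bigr)\quad\text{for all }s\ge\|E'\|.\tag{4.7}$$
In particular $\|E\|_{HS}^2\le CD(1)$.

Let $X'$ be an independent copy of $X$. The variable $\langle X,RX'\rangle$ has second moment $\|E\|_{HS}^2$. By (2.1), applied twice, and Minkowski's inequality, its kurtosis is at most $16$. Using two more samples, a median of means of its square, over blocks of size $256$, estimates $\|E\|^2_{HS}$ within a factor $2$ with probability at least $1-Ce^{-cN}$. We condition on this event too. We then know a number $W$ with
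$$1+|B|+\|E\|_{HS}^2\le W\le C\bigl(1+D(1)\bigr).$$

**Lemma 4.3.** *In this situation, let $J\subset B$ and $\Sigma'=\Sigma-\Phi_JA_J\Phi_J^*$. Put*
$$\Omega=\bigl\{z\in\mathbb C:|z|\ge1/2,\ a_j\le4|z-a_j|\text{ for all }j\notin J\bigr\}.$$
*Then $z-\Sigma'$ is invertible for $z\in\Omega$. Let $\nu$ be a probability measure on $\Omega$, let $\varphi$ be measurable with $|\varphi|\le1$, and let $u,v\in\mathcal H$. For any $t\ge1$, the number*
$$\operatorname{Re}\int\varphi(z)\,z\,\bigl\langle(z-\Sigma')^{-1}\Sigma^{1/2}v,\Sigma^{1/2}u\bigr\rangle\,d\nu(z)$$
*can be estimated from the last sample with error at most $C\|u\|_\Sigma\|v\|_\Sigma(\sqrt{t/N}+e^{-cN/W})$, with probability at least $1-e^{-t}$.*

*Proof.* Let $K=B\setminus J$, so that $\Sigma'=\Phi_KA_K\Phi_K^*+E$. Put $Q_z=A_K(z-A_K)^{-1}$, which has norm at most $4$. We complexify $\mathcal H$ and consider states $s=(\gamma,w)\in\mathbb C^K\times\mathcal H$, with
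$$\|s\|^2=\|\gamma\|^2+\delta^{-1}\|w\|_\Sigma^2.$$
To a state we attach the linear form $\ell_s(x)=\langle V_K\gamma+w,x\rangle$ and the vector $y_s=\Phi_K\gamma+\Sigma^{1/2}w$. Then $\mathbb E|\ell_s(X)|^2=\|y_s\|^2\le4\|s\|^2$.

Define the known map
$$Z_z(x)s=\bigl(Q_z(\ell_s(x)V_K^*x-\gamma),\ z^{-1}\ell_s(x)Rx\bigr).$$
Its mean is
$$T_zs=\bigl(Q_z(\Phi_K^*y_s-\gamma),\ z^{-1}R\Sigma^{1/2}y_s\bigr).$$

*Contraction.* If $\|s\|\le1$, then $\|\Phi_K^*y_s-\gamma\|\le3\sqrt\delta$ and $\|R\Sigma^{1/2}y_s\|_\Sigma=\|Ey_s\|\le10\delta$. Hence $\|T_z\|\le32\sqrt\delta\le\rho$.

*Invertibility.* If $\Sigma'y=zy$, the state $s=z^{-1}(A_K\Phi_K^*y,\,R\Sigma^{1/2}y)$ satisfies $y_s=y$ and $T_zs=s$. This forces $y=0$. Since $\Sigma'$ is compact and $z\ne0$, the operator $z-\Sigma'$ is invertible.

*The Neumann series.* Let $s_0=(0,v)$. In the completed state space, let $s=\sum_{p\ge0}T_z^ps_0$. The equation $s=s_0+T_zs$ reads
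$$z\gamma=A_K\Phi_K^*y_s,\qquad z\Sigma^{1/2}w=z\Sigma^{1/2}v+Ey_s.$$
Applying $\Phi_K$ to the first identity and adding the second, we obtain $y_s=z(z-\Sigma')^{-1}\Sigma^{1/2}v$.

Let $\mathcal K$ be the space of bounded measurable functions from $\Omega$ to states, with the real inner product of $L^2(\nu)$. Let $Z(x)$ act by $Z_z(x)$ at each point $z$, and set
$$L(x)s=\operatorname{Re}\int\varphi(z)\,\ell_{s(z)}(x)\,\langle u,x\rangle\,d\nu(z).$$
The number to be estimated equals $\sum_{p\ge1}\bar LT^{p-1}s_0$.

*Variances.* Any two complex linear forms of $X$ satisfy $\|\ell\ell'\|_{L^2}\le2\|\ell\|_{L^2}\|\ell'\|_{L^2}$, by (2.1) and the Cauchy–Schwarz inequality. The random part of $Z_z(X)s$ is $\ell_s(X)$ times the vector $(Q_zV_K^*X,\,z^{-1}RX)$, which is linear in $X$. In the state norm, the covariance of this vector has operator norm at most
$$16\|\Phi_K\|^2+4\delta^{-1}\|E\|^2\le C,$$
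and trace at most
$$16\|\Phi_K\|_{HS}^2+4\delta^{-1}\|E\|_{HS}^2\le CW.$$
For fixed $z$, this gives both variance assumptions of Lemma 4.1 with an absolute $\beta$, the second by summing over an orthonormal basis. They pass to $L^2(\nu)$ by the Minkowski and Cauchy–Schwarz inequalities. In the same way we may take $\omega=4\|u\|_\Sigma$. Since $\|s_0\|=\delta^{-1/2}\|v\|_\Sigma$, Lemma 4.1 gives the result. ∎

### 4.2 Proof of Proposition 2.1

The estimator will be $0$ or will lie in $[\frac{15}{16}a_i,\frac{17}{16}a_i]$. Lemma 4.2 and Weyl's inequality give $a_i\le2(\lambda_i+C\sigma)$, which proves part 2.

For part 1, apply Lemma 4.2 with $\sigma$ a small absolute multiple of $\lambda_i$. Then $a_i\ge\lambda_i/2$, and (4.5) holds with $\mu=a_i$. After rescaling we have $a_i=1$, $|\lambda_i-1|\le2\delta$ and $W\le CD(\lambda_i)$. Put
$$J=\{j:2/3\le a_j\le3/2\},\qquad r=\#\{j:a_j>3/2\}.$$
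Then $1\le i-r\le|J|$, and $|J|\le m(\lambda_i)$ by (4.6). The set $\Omega$ contains the disc $|z-1|\le1/8$.

*Reduction to a matrix of size $|J|$.* Let $M(z)=\Phi_J^*(z-\Sigma')^{-1}\Phi_J$. For real $z$ in $I_0=[15/16,17/16]$, the argument that gave (4.6) shows that $\Sigma'$ has exactly $r$ eigenvalues above $z$. We count the positive eigenvalues of
$$\begin{pmatrix}\Sigma'-z&\Phi_J\\ \Phi_J^*&-A_J^{-1}\end{pmatrix}$$
through each of its two Schur complements. This gives
$$\#\{j:\lambda_j>z\}=r+\#\{\text{positive eigenvalues of }M(z)-A_J^{-1}\}.$$
Let $g(z)$ be the $(i-r)$-th largest eigenvalue of $M(z)-A_J^{-1}$. Then $g(z)>0$ if and only if $z<\lambda_i$. By continuity, $g(\lambda_i)=0$.

*The slope of $g$.* Let $\alpha$ be a unit vector supported on $J$, and let $y=\Phi(\Phi^*\Phi)^{-1}\alpha$. Since $\Phi^*y=\alpha$, we have $(z-\Sigma')y=(z-E)y$, and this vector has norm at most $\sqrt2$. Therefore
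$$1=\langle y,\Phi\alpha\rangle\le\sqrt2\,\|(z-\Sigma')^{-1}\Phi\alpha\|.$$
It follows that $M'(z)=-\Phi_J^*(z-\Sigma')^{-2}\Phi_J\preceq-\frac12I$ on $I_0$. Thus
$$|g(z)|\ge|z-\lambda_i|/2,\qquad z\in I_0.\tag{4.8}$$

*Estimation of $M$.* Let $\nu$ be the uniform law on the circle $|z-1|=1/8$. By Cauchy's formula,
$$zM(z)=\sum_{k\ge0}\bigl(8(z-1)\bigr)^kM_k,\qquad M_k=\int\bigl(8(z-1)\bigr)^{-k}zM(z)\,d\nu(z),$$
and the matrices $M_k$ are real and symmetric.

Take a $1/4$-net of the unit sphere of $\mathbb R^J$ with at most $9^{|J|}$ points. For each $k$ and each $\alpha$ in the net, estimate $\alpha^\top M_k\alpha$ by Lemma 4.3, with $u=v=V_J\alpha$ and with $t+3|J|+k+1$ in place of $t$. All these bounds hold together with probability at least $1-e^{-t}$.

Let $\widehat M_k$ be a symmetric matrix that fits these estimates best in the maximum norm over the net. For large $k$ all the estimates vanish, and so does $\widehat M_k$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. Hence
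$$\|\widehat M_k-M_k\|\le C\sqrt{k+1}\,\Delta,\qquad\Delta=\sqrt{(|J|+t)/N}+e^{-cN/W}.$$

Define $\widehat M(z)$ and $\widehat g(z)$ by substituting $\widehat M_k$ for $M_k$. On $I_0$ we have $|8(z-1)|\le1/2$, so $\sup_{I_0}|\widehat g-g|\le C\Delta$. Let $\widehat\lambda_i$ minimize $|\widehat g|$ on $I_0$. Then $|g(\widehat\lambda_i)|\le2C\Delta$, and (4.8) gives $|\widehat\lambda_i-\lambda_i|\le4C\Delta$. It remains to undo the scaling. ∎

### 4.3 Proof of Proposition 2.2 and Corollary 2.1

Put $\mu=\lambda_i$ and fix an orthonormal basis $(e_j)$. In each construction we choose a finite interval of indices $\mathcal I$ having $i$ as an endpoint. Outside $\mathcal I$ the coordinates are independent centered Gaussians, with variance $4\lambda_j$ before $\mathcal I$ and $\lambda_j/4$ after $\mathcal I$. They are independent of the block $\mathcal I$, whose law we specify.

Each time we compare a null law, whose $i$-th eigenvalue is $\mu$, with alternatives whose $i$-th eigenvalue is at most $4\mu$ and differs from $\mu$ by at least $\tau\mu$. If $\mathcal R_i<\tau/5$, there is a test with both error probabilities at most $\epsilon$. We show that there is no such test.

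**The confidence term.** Take $\mathcal I=\{i\}$, with coordinate $\sqrt\mu\,Y$ and $Y$ symmetric. Let $Y^2=\kappa$ with probability $1/\kappa$ under the null and $(1+\tau)/\kappa$ under the alternative, where $\tau\le1$. Let $Y=0$ otherwise. Independent symmetric coordinates of kurtosis at most $\kappa$ satisfy (2.1), since $\kappa\ge3$.

The Kullback–Leibler divergence is at most $\tau^2/(\kappa-1)$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12\exp(-n\tau^2/(\kappa-1))$. This exceeds $2\epsilon$ for $\tau=c\min\{1,\sqrt{\kappa\log(\epsilon^{-1})/n}\}$.

**The contamination term.** Let $\eta>0$, and let $Y^2=1$ under the null. Under the alternative, let $Y^2=1+4\tau/\eta$ with probability $\eta/4$, and $Y^2=1$ otherwise. The variance is $1+\tau$ and the kurtosis is at most $1+4\tau^2/\eta$. We may thus take $\tau=\min\{1,\sqrt{(\kappa-1)\eta}/2\}$.

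With probability at least $3/4$ there are at most $\eta n$ large values, and the adversary replaces them by their signs. The observed law is then within total variation $1/4$ of the null.

**Two preliminaries.** The remaining constructions have kurtosis at most $3$. We multiply the whole vector by $\sqrt{\kappa/3}$ times an independent Bernoulli variable with parameter $3/\kappa$. This preserves the covariance and gives (2.1). With probability at least $9/10$, at most $n'=\lfloor30n/\kappa\rfloor$ observations are nonzero. It is therefore enough to show that, for $n'$ observations before this modification, the $\chi^2$-divergence of a mixture of alternatives from the null is at most $0.16$. The total variation distance is then at most $0.3$.

Next, let the null block be $N(0,\Gamma)$ in dimension $d=|\mathcal I|\ge20$. Consider the alternatives
$$N\bigl(0,\Gamma^{1/2}(I-\theta_vvv^\top)\Gamma^{1/2}\bigr),\tag{4.9}$$
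where $v$ is uniform on the sphere. The numbers $\theta_v\in[-1/2,1)$ have constant sign and satisfy $|\theta_v|\le\theta\le1$. With $U=\langle v,v'\rangle$, the inner product of two likelihood ratios is
$$(1-\theta_v\theta_{v'}U^2)^{-1/2}\le(1-U^2)^{-\theta^2/2}.$$
The variable $1-U^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. If $n'\theta^2\le d/20$, then with $k=\lfloor d/20\rfloor$,
$$1+\chi^2\le\mathbb E(1-U^2)^{-k}=\prod_{l=1}^k\frac{d-2l}{d-1-2l}\le e^{1/17}.\tag{4.10}$$

**The cluster term.** If $m(\mu)<40$, the confidence term suffices. Otherwise let $\mathcal I$ be the larger of the two sets
$$\{j\ge i:\lambda_j\ge\mu/2\},\qquad\{j\le i:\lambda_j\le2\mu\}.$$
Its size satisfies $d\ge m(\mu)/2$. Take $\Gamma=\mu I$ and $\tau=\min\{1/2,\sqrt{\kappa d/(600n)}\}$. Use (4.9) with $\theta_v=-\tau$ for the first set and $\theta_v=\tau$ for the second. The $i$-th eigenvalue becomes $(1+\tau)\mu$ or $(1-\tau)\mu$, and (4.10) applies.

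All the laws used so far belong to $\mathcal N$. Taking the largest of the three bounds proves the first assertion.

**The threshold.** Suppose that $D(\mu)\ge1200\,n/\kappa$. By the first assertion we may assume that $n\ge\kappa$. Recall that $D(\mu)=i+\sum_{j>i}\lambda_j^2/\mu^2$.

*Case $i\ge D(\mu)/2$.* Take $\mathcal I=\{1,\dots,i\}$ and $\Gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_i)$. Use (4.9), with $\theta_v\in(0,1)$ defined by
$$\frac{\theta_v}{1-\theta_v}\,v^\top\Gamma^{-1}v=\frac2\mu.$$
The inverse covariance of the block is $\Gamma^{-1}$ plus a positive rank-one matrix of norm $2/\mu$. The $i$-th eigenvalue therefore lies in $[\mu/3,\mu/2]$. Since $n'\le i/20$, inequality (4.10) applies with $\theta=1$.

*Case $i<D(\mu)/2$.* Choose a finite $\mathcal I$ starting at $i$, on which $\lambda_j>0$, such that
$$H^2:=\sum_{j\in\mathcal I}\lambda_j^2\ge\mu^2D(\mu)/2\ge20n'\mu^2.$$
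The null block is Gaussian with covariance $\Gamma=\operatorname{diag}(\lambda_j)_{j\in\mathcal I}$. Let $v=H^{-1}\sum_{j\in\mathcal I}s_j\lambda_je_j$, with random signs $s_j$. Under the alternative we add $\sqrt{2\mu}\,\xi v$ to each observation, with a fresh random sign $\xi$. The kurtosis stays at most $3$, and the $i$-th eigenvalue lies in $[2\mu,3\mu]$.

The inner product of two likelihood ratios is $\cosh y$, where $y=2\mu H^{-2}\sum_js_js_j'\lambda_j$. This variable is sub-Gaussian with variance proxy $4\mu^2/H^2$. Hence
$$1+\chi^2\le\mathbb Ee^{n'y^2/2}\le(1-4n'\mu^2/H^2)^{-1/2}\le1.12.$$

In both cases the laws belong to $\mathcal N$, by interlacing for rank-one perturbations. This proves the proposition.

**The corollary.** The upper bound follows from Proposition 2.1, whose exponential term is at most $\sqrt{\kappa/n}$ under the stated condition. For the lower bound, take a spectrum consisting of $i-1$ eigenvalues equal to $100$, then $m$ equal to $1$, then zeros. The laws used for the confidence, contamination and cluster terms have rank $i-1+m\le D$. They have at most $m$ eigenvalues within a factor $2$ of the $i$-th one. They therefore belong to $\mathcal P$. ∎

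### 4.4 Proof of Proposition 3.1

Lemma 4.2, with $\sigma$ a small absolute multiple of $\mu$, gives (4.5). Rescale so that $\mu=1$, and take $J=\emptyset$, so that $\Sigma'=\Sigma$. By Lemma 4.3 it suffices to write, on the spectrum of $\Sigma$,
$$f(\lambda)=\operatorname{Re}\int\varphi(z)\frac{z\lambda}{z-\lambda}\,d\nu(z),$$
with $|\varphi|\le1$ and $\nu$ carried by $\Omega$.

For the smooth cut-off, take for $\nu$ the point mass at the imaginary unit $\mathrm i$, and take $\varphi=\mathrm i$.

For the step, (4.6) shows that no $a_j$ lies in $[2/3,3/2]$. Hence $\Omega$ contains the line $z=1+\mathrm iy$. Take $d\nu=dy/(\pi|z|^2)$ and $\varphi(z)=-\bar z/(2z)$. The integral becomes
$$\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\Bigl(\frac1z+\frac1{\lambda-z}\Bigr)dy=\frac{1+\operatorname{sign}(\lambda-1)}2.\qquad∎$$

## Appendix A. The pilot estimator

We begin with a small-ball estimate.

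**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_q$ be i.i.d. centered vectors with kurtosis at most $4$, whose covariance $\Gamma$ has eigenvalues $\gamma_j^2$. Suppose that $\sum_j\min\{1,\gamma_j^2/\sigma^2\}\le2^{-11}q$. With probability at least $1-e^{-q/512}$,*
$$\frac1q\sum_{j\in G}|\langle u,\zeta_j\rangle|\ge\frac{\|u\|_\Gamma}8$$
*for all $u$ with $\|u\|_\Gamma\ge\sigma\|u\|$ and all $G$ with $|G|\ge31q/32$.*

*Proof.* Let $U=\{u:\|u\|_\Gamma=1,\ \sigma\|u\|\le1\}$ and $h(y)=\min\{|y|,4\}$. For $u\in U$, Hölder's inequality gives $\mathbb E|\langle u,\zeta_1\rangle|\ge1/2$. Since $(|y|-4)_+\le y^2/16$, we get $\mathbb Eh(\langle u,\zeta_1\rangle)\ge7/16$.

In the eigenbasis of $\Gamma$, every $u\in U$ satisfies $\sum_j\max\{\gamma_j,\sigma\}^2u_j^2\le2$. By (4.1) and the Cauchy–Schwarz inequality, the largest downward deviation over $U$ of the empirical mean of $h$ has expectation at most $1/16$. By the bounded differences inequality, it is at most $3/16$ with the stated probability. Removing $q/32$ terms costs at most $1/8$. ∎

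*Proof of Lemma 4.2.* Let $k=\lfloor c_0N\rfloor$, where $c_0\le2^{-11}$ is a small absolute constant. We may assume that $D(\sigma)\le2^{-11}k$. Each step uses fresh observations, is conditional on the earlier steps, and fails with probability at most $Ce^{-cN}$.

*Step 1: the range.* Let $\mathcal V$ be the span of $k$ observations and let $d=\dim\mathcal V$. Almost surely $\mathcal V\perp\ker\Sigma$, so $\|\cdot\|_\Sigma$ is a norm on $\mathcal V$. Let $\Pi$ be the orthogonal projector onto $\Sigma^{1/2}\mathcal V$.

Apply Lemma A.1 to $\zeta_j=\Sigma^{1/2}X_j$, whose covariance is $\Sigma^2$. It shows that every $u$ orthogonal to all the $\zeta_j$ satisfies $\|\Sigma u\|\le\sigma\|u\|$. Thus $\|\Sigma(I-\Pi)\|\le\sigma$. By (4.7), the operator $E_*=\Sigma-\Pi\Sigma\Pi$ satisfies
$$\|E_*\|\le2\sigma,\qquad\|E_*\|_{HS}^2\le8k\sigma^2.$$

*Step 2: the metric.* We use a coarse form of the Gram estimators of [2, 5]. With a second sample, put
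$$h(v)=\frac1N\sum_j\min\{\langle v,X_j\rangle^2,\,64/\delta\}.$$
On the set $\{v\in\mathcal V:\|v\|_\Sigma^2\le2\}$, the truncation bias is at most $\delta/4$. If $c_0$ is small, (4.1) and the bounded differences inequality show that $|h(v)-\|v\|_\Sigma^2|\le\delta/2$ uniformly on this set.

Choose a linear bijection $V:\mathbb R^d\to\mathcal V$ such that $|h(V\alpha)-1|\le\delta/2$ for all unit vectors $\alpha$. Such a map exists, because an isometry for $\|\cdot\|_\Sigma$ qualifies. Since $h$ is nondecreasing along rays, any such $V$ satisfies $\|V\alpha\|_\Sigma^2\le2$. It follows that $|\|V\alpha\|_\Sigma^2-1|\le\delta$, that is, $\|\Phi^*\Phi-I\|\le\delta$.

*Step 3: the kernel.* Take two further samples $(Y_j)$ and $(Y'_j)$. For $G\subset\{1,\dots,N\}$, define a seminorm on operators by
$$\Psi_G(R)=\frac1{N^2}\max_{|s_j|,|s'_l|\le1}\ \sum_{j,l\in G}s_js'_l\langle Y_j,RY'_l\rangle.$$
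It increases with $G$. Let $(A,G)$ minimize $\Psi_G(I-VAV^*)$ over $A\succeq0$ and $|G|\ge63N/64$.

There is a matrix $A_*\succeq0$ with $\Phi A_*\Phi^*=\Pi\Sigma\Pi$. The operator $R_*=I-VA_*V^*$ satisfies $\Sigma^{1/2}R_*\Sigma^{1/2}=E_*$. Applying (4.1) conditionally on $(Y'_l)$, and then (4.2), we obtain
$$\begin{aligned}\mathbb E\Psi_{\{1,\dots,N\}}(R_*)&\le\mathbb E\max_{s'}\Bigl\|\frac1N\sum_ls'_lR_*Y'_l\Bigr\|_\Sigma+\frac2{N^2}\sum_l\mathbb E\Bigl|\Bigl\langle\sum_j\xi_jY_j,R_*Y_l'\Bigr\rangle\Bigr|\\&\le\|E_*\|+\frac{4\|E_*\|_{HS}}{\sqrt N}\le14\sigma.\end{aligned}$$
By Markov's inequality and (4.3), applied to the pairs $(Y_j,Y'_j)$, there is a set $G_*$ with $|G_*|\ge63N/64$ and $\Psi_{G_*}(R_*)\le28\sigma$. The triangle inequality gives
$$\Psi_{G\cap G_*}\bigl(V(A-A_*)V^*\bigr)\le56\sigma.$$

Now apply Lemma A.1 to the vectors $V^*Y_j$, with $1/2$ in place of $\sigma$. The convex set
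$$\Bigl\{\frac1N\sum_{j\in G\cap G_*}s_jV^*Y_j:\ |s_j|\le1\Bigr\}$$
has support function at least $\|u\|/12$, so it contains the ball of radius $1/12$. The same holds for the vectors $V^*Y'_l$. Hence $\|A-A_*\|\le144\cdot56\,\sigma$. This coercivity also shows that the minimum above is attained.

We conclude that
$$\|\Sigma-\Phi A\Phi^*\|\le\|E_*\|+2\|A-A_*\|\le C\sigma.$$
A rotation of $\mathbb R^d$ makes $A$ diagonal. ∎
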